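# On the Optimal Regret of Physics-Informed Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unknown function on $[0,1]^d$ is to be maximized from $T$ noisy evaluations. It has Sobolev smoothness $s$ and satisfies a known linear partial differential equation (PDE) up to an error $\delta$, with unknown boundary and initial data. The value of such knowledge has recently been quantified for regression, but its value for optimization has remained open. We determine the minimax regret, up to logarithmic factors and uniformly in $\delta$, for every scalar equation with constant real coefficients. The answer is an explicit weighted count of complex frequencies.

Every exact equation improves the exponent of $T$, but the size of the improvement depends on the equation. In two variables the regret is $\tilde\Theta(T^{\frac12+\frac1{4s-2\theta}})$, where the rational number $\theta\in[0,1]$ measures how tightly solutions can concentrate at the boundary. It equals $0$ for the wave equation, $1/2$ for the heat equation and $1$ for the Laplace equation.

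***Keywords—*** Physics-informed learning, Bayesian optimization, minimax regret, information gain, evanescent waves.

## 1 Introduction

Many expensive objectives are physical fields, such as a temperature, a pressure or a displacement. The experimenter often knows an equation $P(\partial)f\approx0$ obeyed by the field, but not the boundary data that would determine it. Physics-informed Bayesian optimization uses the equation to reduce the number of evaluations. Phan-Trong et al. (2024) proposed an algorithm of this kind and proved a regret bound in which the equation reduces an information term. Their analysis does not determine the optimal order of the regret. It leaves open whether an equation always improves the exponent of $T$, by how much, and how accurate the equation has to be.

### 1.1 Known Bounds With and Without the Equation

Without an equation, the Sobolev space $H^s$ is the reproducing kernel Hilbert space (RKHS) of the Matérn kernel with $\nu=s-d/2$. Its maximal information gain is $\gamma_T=\tilde\Theta(T^{\frac d{2s}})$, and the minimax regret is $\tilde\Theta(T^{\frac12+\frac d{4s}})$ (Valko et al., 2013; Scarlett et al., 2017; Vakili et al., 2021). To our knowledge, no smaller exponent was available for general PDE priors, and no lower bound.

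More is known for regression. Doumèche et al. (2024) showed that a Sobolev penalty and a PDE penalty together define a kernel method. For constant coefficients, Doumèche (2026) bounded its effective dimension and obtained minimax rates in which exact solutions contribute the Sobolev rate of dimension $d-1$. This suggests the guess $\gamma_T\approx T^{\frac{d-1}{2s}}$ for an exact equation.

The guess is false for most classical equations. The regression theory concerns a fixed input distribution, whereas an optimizer must also search thin layers along the boundary. Solutions of small norm can be large in these layers.

### 1.2 Contribution

We introduce a quantity $\Gamma(T,\delta)$, computed from the polynomial $P$ and the smoothness $s$, and prove

$$\gamma_T=\tilde\Theta\big(\Gamma(T,\delta)\big),\qquad \text{minimax regret}=\tilde\Theta\Big(\sqrt{T\,\Gamma(T,\delta)}\Big)$$

for every $P$ and every $\delta\ge0$ (Theorems 2 and 3). No ellipticity, well-posedness or maximum principle is assumed. We then evaluate $\Gamma$ (Proposition 1). It is the sum of a term for the exact solutions and a stationary term that carries all the dependence on $\delta$. Table 1 lists some consequences.

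| Exact equation | $\gamma_T$ | Minimax regret |
|---|---|---|
| None (previously known) | $T^{\frac d{2s}}$ | $T^{\frac12+\frac d{4s}}$ |
| Elliptic, $d\ge2$; heat or wave, $d\ge3$ | $T^{\frac{d-1}{2s-1}}$ | $T^{\frac12+\frac{d-1}{4s-2}}$ |
| Heat, $d=2$ | $T^{\frac2{4s-1}}$ | $T^{\frac12+\frac1{4s-1}}$ |
| Airy, $\partial_t+\partial_x^3$, $d=2$ | $T^{\frac3{6s-1}}$ | $T^{\frac12+\frac3{12s-2}}$ |
| Wave, $d=2$ | $T^{\frac1{2s}}$ | $T^{\frac12+\frac1{4s}}$ |
| Any equation, $d=2$ | $T^{\frac1{2s-\theta}}$ | $T^{\frac12+\frac1{4s-2\theta}}$ |

*Table 1: Each entry is both an upper and a lower bound, up to logarithmic factors. Time counts as one of the $d$ coordinates. The exponent $\theta$ is given in Definition 2.*

The main step is to dominate the physics-informed kernel by a mixture of complex exponentials with the correct weights (Theorem 1). The mixture then splits into a part of low rank and a part of small variance.

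### 1.3 Other Related Work

The fundamental principle of Ehrenpreis (1970) and Palamodov (1970) represents solutions as superpositions of exponentials. Härkönen et al. (2023) used it to construct Gaussian process priors. Its usual estimates lose a finite number of derivatives, which would change the regret exponent. Our Lemma 5 loses none. The integration by parts behind it is in the spirit of the explicit formulas of Berndtsson and Passare (1989). We also use a one-sided reproducing formula of the type introduced by Rychkov (1999).

Further regression results cover differential observations (Brogat-Motte et al., 2026) and dependent inputs with bounded densities (Scampicchio et al., 2025). They do not treat inputs chosen by an optimizer.

We set up the problem in §2, bound the information gain in §3 and give the optimal regret in §4. Full proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

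Fix $d\ge2$, a real number $s>d/2$, and a polynomial $P$ in $d$ variables with real coefficients and degree $m\ge1$. Let $P_m$ be its homogeneous part of degree $m$, and let $V=\{\zeta\in\mathbb C^d:P(\zeta)=0\}$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,s,P$, and never on $T$ or $\delta$. The notation $\tilde O,\tilde\Theta$ also hides powers of $\log T$. We assume throughout that $T\ge T_0(d,s,P)$.

### 2.1 The Optimization Problem

Let $\mathcal X=[0,1]^d$. At time $t$, a possibly randomized policy $\pi$ chooses $x_t\in\mathcal X$ from the past data and observes $f(x_t)+\varepsilon_t$. The $\varepsilon_t$ are independent standard Gaussian variables. The regret is

$$\mathrm{Reg}(T;\pi,f)=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$

### 2.2 The Physics-Informed Kernel

Following Doumèche et al. (2024), define

$$\|f\|_\delta^2=\|f\|_{H^s(\mathcal X)}^2+\delta^{-2}\|P(\partial)f\|_{L^2(\mathcal X)}^2,\qquad\delta\ge0.$$

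Derivatives are taken in the sense of distributions on the open cube. Here and below, $0^{-2}u$ means $0$ if $u=0$ and $\infty$ if $u>0$. Thus $\delta=0$ imposes the equation exactly.

The real functions of finite norm form an RKHS, whose kernel we denote by $k_\delta$. By Sobolev embedding, $k_\delta(x,x)\lesssim1$ and the unit ball is uniformly Hölder continuous. We study

$$\mathrm{Reg}^*(T,\delta)=\inf_\pi\ \sup_{\|f\|_\delta\le1}\mathbb E\,\mathrm{Reg}(T;\pi,f).$$

### 2.3 The Information Gain and Regret

The maximal information gain (Srinivas et al., 2010) is

$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\big(I+[k_\delta(x_i,x_j)]_{i,j}\big).$$

We use two known facts. The first is the matrix inequality in the proof of Theorem 3 of Vakili et al. (2021). It requires no assumption on eigenfunctions.

**Lemma 1.** *If $K_1,K_2$ are positive semidefinite matrices and $\operatorname{rank}K_1\le D$ with $D\ge1$, then*

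$$\log\det(I+K_1+K_2)\le D\log\Big(1+\frac{\operatorname{tr}K_1}D\Big)+\operatorname{tr}K_2.$$

The second is the guarantee for phased elimination with maximum-variance sampling (Li and Scarlett, 2022). Appendix E recalls its proof, to confirm uniformity in $\delta$.

**Lemma 2.** $\mathrm{Reg}^*(T,\delta)\lesssim1+\sqrt{T\gamma_T\log T}$.

## 3 Upper Bounds on the Information Gain

### 3.1 Cells of Complex Frequencies

Write $\zeta=a+i\xi$ with $a,\xi\in\mathbb R^d$. On the cube, $e^{\zeta\cdot x}$ is concentrated in a corner box with sides about $1/(1+|a_j|)$. Its frequency can therefore be resolved only to precision $1+|a_j|$ in coordinate $j$. We divide $\mathbb C^d$ accordingly.

**Definition 1.** A *square* of sign $\sigma\in\{\pm1\}$ and side $\rho\in\{1,2,4,\dots\}$ is a set

$$\{a+i\xi\in\mathbb C:\ \rho\le1+\sigma a\le2\rho,\ \ \rho n\le\xi\le\rho(n+1)\},\qquad n\in\mathbb Z.$$

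A *cell* $c$ is a product of $d$ squares. Its *level* is the list $(\sigma_j,\rho_j)_{j\le d}$, and $\rho(c)=\prod_j\rho_j$. Put

$$w_\delta(\zeta)=(1+|\zeta|)^{2s}+\delta^{-2}|P(\zeta)|^2,\qquad\lambda_c=\frac{\rho(c)}{\min_cw_\delta},\qquad\Gamma(T,\delta)=\sum_c\min\{1,T\lambda_c\}.$$

Up to constants, $\lambda_c$ is the largest squared height of an exponential of unit norm with frequency in $c$. When $\delta=0$, only cells that meet $V$ contribute.

### 3.2 Domination by Exponential Features

Let $a^+=\sum_j\max\{a_j,0\}$ and $e_\zeta(x)=e^{\zeta\cdot x-a^+/2}$. Then $|e_\zeta|\le1$ on $[0,\frac12]^d$.

**Theorem 1 (Domination).** *For each $\delta\ge0$ there is an absolutely continuous measure $\mu$ on $\mathbb C^d$ satisfying*

$$\mu(\mathbb C^d)\lesssim1,\qquad\sum_c\min\{1,T\mu(c)\}\lesssim\Gamma(T,\delta),$$

*such that, for any finitely many points $x_i\in[0,\frac12]^d$ and real numbers $q_i$,*

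$$\sum_{i,j}q_iq_jk_\delta(x_i,x_j)\le\int\Big|\sum_iq_ie_\zeta(x_i)\Big|^2d\mu(\zeta).$$

*Proof sketch.* A windowed Fourier inversion writes $f$ as an integral of exponentials over all of $\mathbb C^d$. Away from $V$, the coefficient is the sum of a term involving $P(\partial)f$ and a $\bar\partial$-derivative. Exponentials are holomorphic in $\zeta$, so integration by parts moves the second term to cells on which $P$ is small. Doing this at each dyadic scale of $f$ produces the weight $w_\delta$. See Appendix B.

### 3.3 Analysis of the Information Gain

**Theorem 2 (Information gain).** *For every $\delta\ge0$,*

$$\gamma_T\lesssim\Gamma(T,\delta)\log^{d+1}T.$$

*Proof sketch.* The exponentials of one cell lie within $O(T^{-1/2})$ of a space of dimension $O(\log^dT)$. Cells of mass above $1/T$ supply the matrix $K_1$ in Lemma 1. The other cells and the approximation errors supply $K_2$. See Appendix C.

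### 3.4 Conditions on the Equation

**Definition 2.**

1. $P$ is *evanescent* if, for some coordinate $j$ and real numbers $(\xi_l)_{l\ne j}$, the polynomial $z\mapsto P_m(i\xi_1,\dots,z,\dots,i\xi_d)$, with $z$ in position $j$, is not identically zero and has a root with $\operatorname{Re}z\ne0$.
2. Let $d=2$. As $\xi\to+\infty$, the roots $z(\xi)$ of $P(i\xi,z)=0$ and those of $P(z,i\xi)=0$ are given by finitely many Puiseux series. Each root with $z(\xi)=O(\xi)$ satisfies $1+|\operatorname{Re}z(\xi)|\asymp\xi^e$ for a rational $e\in[0,1]$. The largest such $e$ is denoted by $\theta$.

Elliptic operators, for which $P_m(\xi)\ne0$ at every real $\xi\ne0$, are evanescent. So are the heat and wave operators with at least two space variables. In $d=2$, the wave operator has $\theta=0$ and the Laplacian has $\theta=1$. The operator $\partial_1^k\pm\partial_2^l$ with $0<k<l$ has $\theta=k/l$, so every rational value in $[0,1]$ occurs.

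**Proposition 1.**

*(a) For every $P$ and $\delta\ge0$, we have $\Gamma(T,\delta)=\tilde\Theta\big(\Gamma(T,0)+B(T,\delta)\big)$, where*

$$B(T,\delta)=\sum_{\xi\in\mathbb Z^d}\min\{1,T/w_\delta(i\xi)\}.$$

*(b) For every $P$, we have $\Gamma(T,0)\gtrsim T^{\frac{d-1}{2s}}$ and $\Gamma(T,0)=\tilde O(T^{\frac{d-1}{2s-1}})$. If $P$ is evanescent, then $\Gamma(T,0)=\tilde\Theta(T^{\frac{d-1}{2s-1}})$.*

*(c) If $d=2$, then $\Gamma(T,0)=\tilde\Theta(T^{\frac1{2s-\theta}})$.*

*(d) If $P$ is elliptic and $m>d/2$, then*

$$\Gamma(T,\delta)=\tilde\Theta\Big(T^{\frac{d-1}{2s-1}}+\min\big\{T^{\frac d{2s}},(\delta^2T)^{\frac d{2m}}\big\}\Big).$$

The proof is in Appendix D.

## 4 The Optimal Regret Bounds

**Theorem 3 (Minimax regret).** *For every $P$ and every $\delta\ge0$,*

$$\sqrt{\frac{T\,\Gamma(T,\delta)}{\log^{d+1}T}}\ \lesssim\ \mathrm{Reg}^*(T,\delta)\ \lesssim\ \sqrt{T\,\Gamma(T,\delta)\log^{d+2}T}.$$

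*Moreover, $\gamma_T\gtrsim\Gamma(T,\delta)/\log^{d+2}T$.*

*Proof sketch.* The upper bound combines Lemma 2 and Theorem 2. The lower bound uses a change of measure from the zero function, as in Scarlett et al. (2017). Their compactly supported Matérn bumps are unavailable here, since no nonzero solution has compact support. We build peaks from the exponentials of a single level instead, and show that a randomly placed peak has a small mean square at every query point. See Appendix E.

Theorem 3 and Proposition 1 give Table 1. Since $\frac{d-1}{2s-1}<\frac d{2s}$, every exact equation improves the regret by a power of $T$.

**Remark 1.** With $\nu=s-d/2$, the regret for an exact evanescent equation is $\tilde\Theta(T^{\frac{\nu+d-1}{2\nu+d-1}})$. Such an equation removes one dimension at fixed $\nu$. In regression it removes one dimension at fixed $s$, which is a larger gain.

**Remark 2.** Part (d) covers the Laplace and Helmholtz equations in two and three variables. Up to logarithmic factors, an approximate equation of the kind in (d) is as useful as an exact one when $\delta^2\le T^{\frac{2m(d-1)}{d(2s-1)}-1}$. It gives no improvement over smoothness alone when $\delta^2\ge T^{\frac ms-1}$.

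## 5 Conclusion

We determined the minimax regret of optimization under any scalar linear PDE prior with constant real coefficients on the cube, for all levels of modelling error and up to logarithmic factors. The exponent depends on how strongly solutions can concentrate at the boundary. The exact powers of the logarithm, systems of equations, variable coefficients and curved domains are not treated here.

## Appendix A (Facts About Cells)

**Counting.** Let $R(c)=1+\min_c|\zeta|$. Then $\rho_j\le R(c)$ for all $j$, and $1+|\zeta|\asymp R(c)$ on $c$. For $R\ge2$, the cells with $R(c)\le R$ occupy $O(\log^dR)$ levels. A level whose sides have product $\rho$ contains $O(R^d/\rho)$ of them. Since $\lambda_c\le\rho(c)R(c)^{-2s}$, summing over dyadic ranges gives

$$\sum_c\lambda_c\lesssim1,\qquad\sum_{R(c)>R}\lambda_c\lesssim R^{d-2s}\log^dR.\tag{1}$$

Put $A=2/(2s-d)$, and call $c$ *relevant* if $R(c)\le T^A$. There are $O(T^{Ad})$ relevant cells, on $O(\log^dT)$ levels. By (1), the other cells contribute $O(1)$ to $\Gamma$.

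**Neighbours.** For $\zeta=a+i\xi$, let $r_j=\sqrt{1+a_j^2}$, $\mathbf r=\prod_jr_j$ and $r^\alpha=\prod_jr_j^{\alpha_j}$. On a cell, $r_j\asymp\rho_j$. Define

$$\mathbb D(\zeta)=\{z:|z_j-\zeta_j|\le r_j/4\ \text{for all }j\},\qquad p(\zeta)=\min_{\mathbb D(\zeta)}|P|,\qquad\tilde P(\zeta)^2=\sum_\alpha|\partial^\alpha P(\zeta)|^2r^{2\alpha}.$$

Note that $\tilde P\gtrsim1$, since some derivative of $P$ is a nonzero constant.

Call $c'$ a *neighbour* of $c$ if it meets $\mathbb D(\zeta)$ for some $\zeta\in c$. For $z\in\mathbb D(\zeta)$, the ratio $(1+|\operatorname{Re}z_j|)/(1+|a_j|)$ lies in $[\frac34,\frac54]$. Hence neighbours have comparable sides and comparable values of $R(c)$. Each cell has $O(1)$ neighbours and is a neighbour of $O(1)$ cells.

**Lemma 3.** *There is a constant $C_0$ such that $p(\zeta)>0$ implies $\tilde P(\zeta)\le C_0|P(\zeta)|$.*

*Proof.* For $z\in\mathbb D(\zeta)$, the polynomial $t\mapsto P(\zeta+t(z-\zeta))$ has no root with $|t|\le1$. Factoring it gives $|P(z)|\le2^m|P(\zeta)|$. Now apply Cauchy's estimates on $\mathbb D(\zeta)$. ∎

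**Expansion in a square.** Let $z$ lie in a square with sign $\sigma$, side $\rho$ and centre $z_0$. Let $t$ be real, with $|t|\le1$ and $\sigma t\le0$. Then

$$e^{zt}=e^{it\operatorname{Im}z_0}\sum_{k\ge0}\Big(\frac{z-z_0}\rho\Big)^kU_k(t),\qquad U_k(t)=e^{t\operatorname{Re}z_0}\frac{(\rho t)^k}{k!}.\tag{2}$$

The functions $U_k$ depend on the square only through $(\sigma,\rho)$. Using $\sigma\operatorname{Re}z_0=\frac32\rho-1$ and $u^k/k!\le e^u$ for $u\ge0$, we get

$$\Big|\frac{z-z_0}\rho\Big|\le2^{-1/2},\qquad|U_k(t)|\le e^{1-\rho|t|/2}.\tag{3}$$

**Lemma 4.** *We have $\Gamma(T,\delta)\ge\Gamma(T,0)\gtrsim T^{\frac{d-1}{2s}}$. If $P$ is evanescent, then $\Gamma(T,0)\gtrsim T^{\frac{d-1}{2s-1}}$.*

*Proof.* The first inequality follows from $w_\delta\le w_0$.

The polynomial $P_m$ depends on some coordinate, say the last. So there is $\xi'\in\mathbb R^{d-1}$ for which $z\mapsto P_m(i\xi',z)$ is nonconstant, with a root $z_0$. In the evanescent case, choose the coordinate and $\xi'$ so that $\operatorname{Re}z_0\ne0$.

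As $R\to\infty$, $R^{-m}P(R\zeta)\to P_m(\zeta)$ locally uniformly. Fix a small disc around $z_0$. By Rouché's theorem, $z\mapsto P(iR\eta,Rz)$ has a root in this disc for all large $R$ and all real $\eta$ in a fixed ball around $\xi'$.

Letting $R\eta$ range over integer vectors gives $\gtrsim R^{d-1}$ points of $V$ of modulus $O(R)$. A cell containing one of them has $\rho_1=\dots=\rho_{d-1}=1$, so it contains at most $2^{d-1}$ of them. These cells have $\lambda_c\gtrsim R^{-2s}$. If $\operatorname{Re}z_0\ne0$, they have $\rho_d\gtrsim R$ and $\lambda_c\gtrsim R^{1-2s}$. Take $R=T^{1/(2s)}$ or $R=T^{1/(2s-1)}$, respectively. ∎

## Appendix B (Proof of Theorem 1)

Let $\Omega=(0,\frac34)^d$. Write $d\zeta$ for Lebesgue measure on $\mathbb C^d$, and let $\hat\psi(\zeta)=\int\psi(y)e^{\zeta\cdot y}dy$.

**Lemma 5.** *Let $M\ge0$ and $u,P(\partial)u\in L^2(\Omega)$, with $P(\partial)u=0$ if $M=0$. There is a function $G$ on $\mathbb C^d$ such that*

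$$(2\pi)^d\int u\psi=\int G\hat\psi\,d\zeta\qquad\text{for all }\psi\in C_c^\infty(\Omega),$$

*and, with a constant independent of $M$,*

$$\int|G|^2\,(1+M^{-2}p^2)\,e^{3a^+/2}\,\mathbf r\,d\zeta\ \lesssim\ \|u\|_{L^2(\Omega)}^2+M^{-2}\|P(\partial)u\|_{L^2(\Omega)}^2.$$

*Proof.* **Step 1: windows.** Fix a smooth $S:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For scalars $y\in(0,\frac34)$ and $a\in\mathbb R$, put

$$\Psi(y,a)=S\Big(\operatorname{arsinh}a-\log\frac y{3/4-y}\Big).$$

Let $I_a$ be the compact interval of those $y$ for which the argument of $S$ lies in $[0,1]$. Write $r=\sqrt{1+a^2}$.

If $a\le0$, then $y\asymp1/r$ and $\frac34-y\asymp1$ on $I_a$. If $a\ge0$, then $\frac34-y\asymp1/r$ and $y\asymp1$ on $I_a$. Consequently $e^{-ay}\lesssim e^{-\frac34\max\{a,0\}}$ on $I_a$. All derivatives of $\Psi$ vanish outside $I_a$, and

$$|\partial_y^k\Psi|\lesssim r^k,\qquad|\partial_y^k\partial_a\Psi|\lesssim r^{k-1}.$$

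For each $y$, we have $\int\partial_a\Psi\,da=1$ and $\int\mathbf 1\{y\in I_a\}\,r^{-1}da=1$.

Return to $d$ variables. For a window $W(y,a)$ supported on $y\in\prod_jI_{a_j}$, define

$$F_Wu(\zeta)=\int u(y)W(y,a)e^{-\zeta\cdot y}dy.$$

If $|W|\lesssim1/\mathbf r$, Plancherel's theorem in $\xi$ and the facts above give

$$\int|F_Wu|^2e^{3a^+/2}\,\mathbf r\,d\zeta\lesssim\int|u(y)|^2\prod_j\Big(\int\mathbf 1\{y_j\in I_{a_j}\}\frac{da_j}{r_j}\Big)dy=\|u\|_{L^2(\Omega)}^2.\tag{4}$$

In particular, (4) applies to $\chi(y,a)=\prod_j\partial_a\Psi(y_j,a_j)$. Parseval's identity in $\xi$, followed by $\int\chi\,da=1$, gives

$$(2\pi)^d\int u\psi=\int F_\chi u\cdot\hat\psi\,d\zeta.\tag{5}$$

The function $\hat\psi e^{-3a^+/4}$ decays faster than every power of $|\zeta|$. For each window used here, $F_Wu\cdot e^{3a^+/4}$ grows at most polynomially. The same bounds hold for derivatives of $\hat\psi$ and $F_Wu$. This justifies (5) and the integration by parts below.

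**Step 2: the equation.** The operator $D_j=\partial_{a_j}+i\partial_{\xi_j}$ annihilates holomorphic functions. Hence $D_jF_Wu=F_{\partial_{a_j}W}u$.

For each multi-index $\alpha$ with $1\le|\alpha|\le m$, choose $j=j(\alpha)$ with $\alpha_j\ge1$, and set

$$W_\alpha=\partial_y^{\alpha_j}\Psi(y_j,a_j)\prod_{l\ne j}\partial_y^{\alpha_l}\partial_a\Psi(y_l,a_l).$$

Then $\partial_{a_j}W_\alpha=\partial_y^\alpha\chi$. Also, (4) applies to the normalized window $W_\alpha'=W_\alpha/(r^\alpha r_j)$.

By the definition of distributional derivatives and Taylor's formula for $P$,

$$F_\chi(P(\partial)u)=\int u\,e^{-\zeta\cdot y}\,P(\zeta-\partial_y)\chi\,dy=\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}\partial^\alpha P(\zeta)\,F_{\partial_y^\alpha\chi}u.$$

Separating the term $\alpha=0$ yields

$$P\cdot F_\chi u=F_\chi(P(\partial)u)+\sum_{\alpha\ne0}D_{j(\alpha)}b_\alpha,\qquad b_\alpha=-\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha P\cdot F_{W_\alpha}u.\tag{6}$$

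These functions satisfy $|b_\alpha|\le r_{j(\alpha)}\tilde P\,|F_{W'_\alpha}u|$.

**Step 3: division by $P$.** With $C_0$ from Lemma 3, let

$$\tau=\frac{|P|^2}{M^2+\tilde P^2/(4C_0^2)},\qquad\omega=S(2-\tau).$$

Thus $\omega=1$ where $\tau\le1$, and $\omega=0$ where $\tau\ge2$. In particular $(1-\omega)/P$ is smooth. Both $D_j|P|^2$ and $D_j\tilde P^2$ are $O(\tilde P^2/r_j)$, so $|D_j\omega|\lesssim1/r_j$.

In (5), write $F_\chi u=\omega F_\chi u+\frac{1-\omega}P\,PF_\chi u$. Insert (6) and integrate by parts. Since $\hat\psi/P$ is holomorphic off $V$, we obtain the required identity with

$$G=\omega F_\chi u+\frac{1-\omega}PF_\chi(P(\partial)u)+\sum_{\alpha\ne0}\frac{D_{j(\alpha)}\omega}P\,b_\alpha.$$

**Step 4: the norm of $G$.** The first and third terms vanish unless $\tau\le2$. On this set $p\le2M$. Indeed, if $p>0$, Lemma 3 gives $|P|^2\le2M^2+\frac12|P|^2$, so $p\le|P|\le2M$. Hence $1+M^{-2}p^2\le5$ there.

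The third term also vanishes unless $\tau\ge1$, where $|P|\gtrsim\tilde P$. It is therefore $O(\sum_\alpha|F_{W'_\alpha}u|)$. By (4), the first and third terms contribute $O(\|u\|^2)$.

The second term is zero if $M=0$. Otherwise it is supported where $|P|\ge M$, and there $(1+M^{-2}p^2)/|P|^2\le2M^{-2}$. By (4), it contributes $O(M^{-2}\|P(\partial)u\|^2)$. ∎

**A one-sided dyadic decomposition.** Choose a real $\varphi\in C_c^\infty((0,\frac18)^d)$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $A_k(y)=2^{kd}\varphi(2^ky)$ for $k\ge0$, and $A_{-1}=0$. Set

$$\varphi_k=A_k-A_{k-1},\qquad\psi_k=3(A_k+A_{k-1})-2(A_k*A_k+A_k*A_{k-1}+A_{k-1}*A_{k-1}).$$

Then $\psi_k\in C_c^\infty((0,\frac14)^d)$, and $\int\psi_k=0$ for $k\ge1$. The partial sums

$$\sum_{k\le K}\varphi_k*\psi_k=3A_K*A_K-2A_K*A_K*A_K$$

form an approximate identity supported in the positive orthant. So for $\|f\|_\delta\le1$ and $x\in[0,\frac12]^d$,

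$$f(x)=\sum_{k\ge0}\int_\Omega f_k(y)\psi_k(y-x)\,dy,\qquad f_k(y)=\int\varphi_k(z)f(y+z)\,dz.\tag{7}$$

For $k\ge1$, the moment conditions give $|\hat\varphi_k(i\xi)|\lesssim\min\{(2^{-k}|\xi|)^{\lceil s\rceil+1},\,2^k/|\xi|\}$. Hence

$$\sum_k4^{ks}|\hat\varphi_k(i\xi)|^2\lesssim(1+|\xi|)^{2s},\qquad\sum_k|\hat\varphi_k(i\xi)|^2\lesssim1.$$

Apply the first bound to an $H^s(\mathbb R^d)$ extension of $f$. Apply the second to the extension of $P(\partial)f$ by zero. On $\Omega$, the convolutions use only values inside the open cube, so

$$\sum_k\Big(4^{ks}\|f_k\|_{L^2(\Omega)}^2+\delta^{-2}\|P(\partial)f_k\|_{L^2(\Omega)}^2\Big)\lesssim1.$$

Lemma 5, applied to $f_k$ with $M=2^{ks}\delta$, now gives functions $G_k$ with

$$\sum_k\int|G_k|^2(4^{ks}+\delta^{-2}p^2)\,e^{3a^+/2}\,\mathbf r\,d\zeta\lesssim1.\tag{8}$$

**Summing over scales.** Write $R=1+|\zeta|$. If $2^k\le R$, integration by parts gives $|\hat\psi_k(\zeta)|\lesssim e^{a^+/4}(2^k/R)^{s+1}$. If $2^k>R$, then $\psi_k$ has mean zero and support within $O(2^{-k})$ of the origin, so $|\hat\psi_k(\zeta)|\lesssim R/2^k$. Summing two geometric series,

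$$\sum_k\frac{|\hat\psi_k(\zeta)|^2}{4^{ks}+\delta^{-2}p^2}\lesssim\frac{e^{a^+/2}}{w_*(\zeta)},\qquad w_*(\zeta)=(1+|\zeta|)^{2s}+\delta^{-2}p(\zeta)^2.\tag{9}$$

By (7) and Lemma 5, $f(x)=(2\pi)^{-d}\sum_k\int G_k\hat\psi_ke^{\zeta\cdot x}d\zeta$. The Cauchy–Schwarz inequality with (8) and (9) gives

$$\Big|\sum_iq_if(x_i)\Big|^2\le C\int\Big|\sum_iq_ie_\zeta(x_i)\Big|^2\frac{d\zeta}{\mathbf r\,w_*}.$$

The supremum of the left side over $\|f\|_\delta\le1$ is $\sum_{i,j}q_iq_jk_\delta(x_i,x_j)$. We therefore take $d\mu=C\,d\zeta/(\mathbf rw_*)$.

It remains to bound the masses of cells. A cell has volume $\rho(c)^2$, and $\mathbf r\asymp\rho(c)$ on it. For $\zeta\in c$, a minimizer $z$ of $|P|$ on $\mathbb D(\zeta)$ lies in a neighbour of $c$ and satisfies $w_\delta(z)\lesssim w_*(\zeta)$. Hence

$$\mu(c)\lesssim\sum_{c'\text{ neighbour of }c}\lambda_{c'}.$$

Both bounds on $\mu$ follow from (1) and the bounded number of neighbours. ∎

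## Appendix C (Proof of Theorem 2)

First take at most $T$ points in $[0,\frac12]^d$, with kernel matrix $K$. Call a cell *heavy* if $\mu(c)>1/T$. By Theorem 1, there are $O(\Gamma)$ heavy cells, and the other cells have total mass $O(\Gamma/T)$.

For $\zeta\in c$, the $j$th factor of $e_\zeta(x)$ is a constant of modulus one times $e^{\zeta_jt}$. Here $t=x_j$ if $\sigma_j=-1$, and $t=x_j-\frac12$ if $\sigma_j=1$.

On a heavy cell, truncate (2) in each coordinate after $n=\lceil\log_2T\rceil$ terms, and call the product $\tilde e_\zeta$. As $\zeta$ varies in the cell, $\tilde e_\zeta$ stays in a fixed complex space of dimension at most $n^d$. By (3), $|e_\zeta-\tilde e_\zeta|^2\lesssim1/T$. On the other cells, put $\tilde e_\zeta=0$. Cell boundaries have $\mu$-measure zero.

Define positive semidefinite matrices by

$$(K_1)_{ij}=2\operatorname{Re}\int\tilde e_\zeta(x_i)\overline{\tilde e_\zeta(x_j)}\,d\mu,\qquad(K_2)_{ij}=2\operatorname{Re}\int(e_\zeta-\tilde e_\zeta)(x_i)\overline{(e_\zeta-\tilde e_\zeta)(x_j)}\,d\mu.$$

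Theorem 1 gives $K\preceq K_1+K_2$. Moreover,

$$\operatorname{rank}K_1\lesssim\Gamma n^d,\qquad\operatorname{tr}K_1\lesssim T,\qquad\operatorname{tr}K_2\lesssim1+\Gamma.$$

Since $\Gamma\gtrsim1$ by Lemma 4, Lemma 1 yields $\log\det(I+K)\lesssim\Gamma\log^{d+1}T$.

A reflection $x_j\mapsto1-x_j$ replaces $\zeta_j$ by $-\zeta_j$ in $P$ and leaves $\Gamma$ unchanged. So the same bound holds on each of the $2^d$ corner subcubes. For general points, group them by subcube. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. This proves the theorem. ∎

## Appendix D (Proof of Proposition 1)

By Appendix A, it suffices to consider relevant cells in the upper bounds.

**Part (a).** Each point $i\xi$ with $\xi\in\mathbb Z^d$ lies in a cell with unit sides, and each cell contains at most $2^d$ such points. Hence $\Gamma(T,\delta)\gtrsim B(T,\delta)$. Lemma 4 gives $\Gamma(T,\delta)\ge\Gamma(T,0)$.

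For the upper bound we may assume $\delta>0$. Let $\zeta$ minimize $w_\delta$ on $c$. If $p(\zeta)=0$, a neighbour $c'$ meets $V$, and the value of $\lambda_{c'}$ at $\delta=0$ is $\gtrsim\rho(c)R(c)^{-2s}\ge\lambda_c$. Such cells contribute $O(\Gamma(T,0))$ in total.

Suppose instead that $p(\zeta)>0$. Let $n_j$ be the indices of the squares of $c$. There are $\rho(c)$ integer vectors $\xi$ with $\rho_jn_j\le\xi_j<\rho_j(n_j+1)$ for all $j$. Each satisfies $|i\xi_j-\zeta_j|\lesssim r_j$. Taylor's formula and Lemma 3 give $|P(i\xi)|\lesssim|P(\zeta)|$, and hence $w_\delta(i\xi)\lesssim w_\delta(\zeta)$. Therefore

$$\min\{1,T\lambda_c\}\lesssim\sum_{\text{these }\xi}\min\{1,T/w_\delta(i\xi)\}.$$

Within one level, these sets of integer vectors are disjoint. Summing over levels gives $O(B\log^dT)$.

**Part (b).** The lower bounds are in Lemma 4. For the upper bound, fix a level and a dyadic $R$. Let $N$ be the number of its cells that meet $V$ and have $R\le R(c)<2R$. There are $O(\log^{d+1}T)$ such classes.

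We claim that $N\lesssim R^{d-1}$. We use two classical facts about a complex hypersurface in $\mathbb C^d$ (see Chirka, 1989).

- *Lelong's inequality.* Its $(2d-2)$-dimensional volume in a unit ball centred on it is at least the volume of the unit ball of $\mathbb C^{d-1}$.
- *Wirtinger's formula.* Its volume in an open set is the sum of the volumes of the projections of that part onto the $d$ coordinate hyperplanes, counted with multiplicity.

Rescale by $z_j=\zeta_j/\rho_j$, so that the cells become unit cubes. In each of the $N$ cubes, centre a unit ball at a point of the rescaled $V$. These balls have bounded overlap. They lie in a product of rectangles $\{|\operatorname{Re}z_j|<4,\ |\operatorname{Im}z_j|<CR\}$. Each coordinate projection of this product has volume $O(R^{d-1})$, and almost every fibre contains at most $m$ points of the hypersurface. The claim follows.

We also have $N\rho(c)\lesssim R^d$ from Appendix A. The class therefore contributes at most a constant times

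$$\min\{R^{d-1},TR^{d-2s}\}\le T^{\frac{d-1}{2s-1}}.$$

**Part (c).** Here $s>1$. Take a root $z(\xi)$ attaining $\theta$. The integers $\xi\in[R,2R]$ give $\gtrsim R$ cells with $\lambda_c\gtrsim R^{\theta-2s}$. The choice $R=T^{1/(2s-\theta)}$ proves the lower bound.

For the upper bound, Puiseux's theorem writes $V$, outside a large ball, as a finite union of branches. After exchanging coordinates if necessary, a branch is the graph $\zeta_2=g(\zeta_1)$ of a finitely valued Puiseux series with $|g(\zeta_1)|\lesssim|\zeta_1|$. Let $\kappa\in[0,1]$ be its growth exponent, with $\kappa=0$ if $g$ is bounded. Then $|g'(\zeta_1)|\lesssim|\zeta_1|^{\kappa-1}$. If $\kappa=1$, the branch also has this form over $\zeta_2$.

Since $P$ is real, the roots for $\xi\to-\infty$ are conjugates of those for $\xi\to+\infty$. If $0<\kappa<1$, continuation from $i\xi$ to $-i\xi$ along a half circle rotates the leading term of $g$ by $\kappa\pi$. That term cannot be purely imaginary at both ends. Thus $\kappa\le\theta$ whenever $\kappa<1$.

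Fix a branch, a level and a large dyadic $R$. Let $N$ count the cells of that level which meet the branch and have $R(c)\asymp R$. We have

$$N\lesssim\frac R{\rho_1}+\frac{R^\kappa}{\rho_2},\qquad\text{and}\qquad\rho_2\lesssim R^\theta+\rho_1\ \text{ if }N>0.\tag{10}$$

For the first bound, there are $O(R/\rho_1)$ possible squares in the first coordinate, and $|\zeta_1|\asymp R$ on each. Every determination of $g$ maps such a square to a set of diameter $O(\rho_1R^{\kappa-1})$. This set meets $O(1+\rho_1R^{\kappa-1}/\rho_2)$ squares of the prescribed sign and side.

The second bound is immediate if $|\operatorname{Re}\zeta_1|>|\zeta_1|/2$, since then $\rho_1\gtrsim R$. Otherwise, move $\zeta_1$ horizontally to the imaginary axis. This changes $g$ by $O(\rho_1)$, and at the endpoint $|\operatorname{Re}g|\lesssim R^\theta$.

These cells contribute $O(N\min\{1,T\rho_1\rho_2R^{-2s}\})$. By (10), the term $R/\rho_1$ accounts for at most a constant times

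$$\min\{R,TR^{1+\theta-2s}\}+\min\{R/\rho_1,T\rho_1R^{1-2s}\}.$$

The first minimum is at most $T^{1/(2s-\theta)}$. Taking a geometric mean, the second is at most $\min\{R,\sqrt TR^{1-s}\}\le T^{1/(2s)}$.

If $\kappa=1$, the term $R^\kappa/\rho_2$ is handled in the same way with the coordinates exchanged. If $\kappa<1$, then by $\rho_1\lesssim R$ it accounts for at most a constant times

$$\min\{R^\kappa,TR^{\kappa+1-2s}\}\le T^{\frac\kappa{2s-1}}\le T^{\frac1{2s-\kappa}}\le T^{\frac1{2s-\theta}}.$$

The middle inequality holds because $2s-1-\kappa(2s-\kappa)=(1-\kappa)(2s-1-\kappa)\ge0$. Summing over the $O(\log^3T)$ classes proves (c).

**Part (d).** By ellipticity, $|P(i\xi)|\asymp|\xi|^m$ outside a bounded set. Put $R=\min\{T^{1/(2s)},(\delta^2T)^{1/(2m)}\}$. Apart from $O(1)$ terms, the summands of $B$ are $\asymp1$ for $|\xi|\le R$. For $|\xi|>R$ they are $O((R/|\xi|)^{2\min\{s,m\}})$. Since $2\min\{s,m\}>d$, we get $1+B\asymp1+R^d$. Now apply (a) and (b). ∎

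## Appendix E (Proofs of Lemma 2 and Theorem 3)

**Proof of Lemma 2.** By uniform Hölder continuity, there is a grid of $T^{O(1)}$ points on which every $f$ in the unit ball comes within $1/T$ of its maximum. Initially all grid points are active.

Run phases of lengths $n=2,4,8,\dots$, each using only its own data. After $t$ queries in a phase, let $K_t$ be their kernel matrix and $k_t(x)$ the vector of their kernel values at $x$. The next query is an active point maximizing

$$v_t(x)=k_\delta(x,x)-k_t(x)^\top(I+K_t)^{-1}k_t(x).$$

The functions $v_t$ are bounded and decrease in $t$, and $\sum_{t\le n}\log(1+v_{t-1}(x_t))=\log\det(I+K_n)$. Hence $v_n(x)\lesssim\gamma_T/n$ for every active $x$.

Estimate $f(x)$ by $\sum_tz_t(f(x_t)+\varepsilon_t)$, where $z=(I+K_n)^{-1}k_n(x)$. Direct expansion gives

$$v_n(x)=\Big\|k_\delta(x,\cdot)-\sum_tz_tk_\delta(x_t,\cdot)\Big\|_\delta^2+|z|^2.$$

The queries do not depend on the noise of the current phase. So the estimate is conditionally Gaussian, with squared bias and variance at most $v_n(x)$. By a union bound, with probability at least $1-1/T$, all errors in every completed phase are at most $\Delta_n=C\sqrt{\gamma_T\log T/n}$.

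After each phase, keep the points whose estimate is within $2\Delta_n$ of the largest. On the event above, the best grid point survives, and all survivors are within $4\Delta_n$ of it. The expected regret is at most $O(1)+\sum_n8n\Delta_n\lesssim1+\sqrt{T\gamma_T\log T}$. ∎

**Proof of Theorem 3.** The upper bound follows from Lemma 2 and Theorem 2. We prove the lower bound in four steps.

**Step 1: one class of cells.** Discard the cells that are not relevant, and those with $T\lambda_c<T^{-Ad}$. This removes $O(1)$ from $\Gamma$. Group the remaining cells by level and by the dyadic size of $\min\{1,T\lambda_c\}$. There are $O(\log^{d+1}T)$ groups. By Lemma 4, some group $\mathcal C$, with $N$ cells and smallest weight $\lambda$, satisfies

$$N\min\{1,T\lambda\}\gtrsim\Gamma(T,\delta)/\log^{d+1}T.\tag{11}$$

Lemma 4 also shows that $N\to\infty$ as $T\to\infty$, uniformly in $\delta$.

After reflecting coordinates, we may assume that all signs of this level are $-1$. Write $\rho=\prod_j\rho_j$. For $c\in\mathcal C$, let $\zeta_c$ minimize $w_\delta$ on $c$, and put $E_c(x)=e^{\zeta_c\cdot x}$. Then $|E_c|\le1$ on $\mathcal X$. On the box $Q=\prod_j[0,1/\rho_j]$ we have $|E_c|\ge e^{-2d}$.

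**Step 2: norms of exponential sums.** For all complex coefficients $b_c$,

$$\Big\|\sum_cb_cE_c\Big\|_{L^2(\mathcal X)}^2\lesssim\frac1\rho\sum_c|b_c|^2,\qquad\Big\|\operatorname{Re}\sum_cb_cE_c\Big\|_\delta^2\lesssim\sum_c\frac{|b_c|^2}{\lambda_c}.\tag{12}$$

To prove the first bound, apply (2) in each coordinate:

$$\sum_cb_cE_c(x)=\sum_{\alpha\in\mathbb N^d}\Big(\prod_jU_{\alpha_j}(x_j)\Big)\sum_cb_{c,\alpha}e^{i\xi_c\cdot x},\qquad|b_{c,\alpha}|\le2^{-|\alpha|/2}|b_c|.$$

Here $\xi_c$ is the imaginary part of the centre of $c$. These are distinct points of $\prod_j\rho_j(\mathbb Z+\frac12)$, so the functions $e^{i\xi_c\cdot x}$ are orthogonal on every box with sides $2\pi/\rho_j$. Tile the positive orthant with such boxes and use the exponential decay in (3). The term indexed by $\alpha$ then has squared $L^2$ norm $O(2^{-|\alpha|}\rho^{-1}\sum_c|b_c|^2)$. The triangle inequality over $\alpha$ gives the first bound.

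Differentiation multiplies $b_c$ by coordinates of $\zeta_c$. Hence

$$\Big\|\sum_cb_cE_c\Big\|_{H^u(\mathcal X)}^2\lesssim\frac1\rho\sum_c(1+|\zeta_c|)^{2u}|b_c|^2$$

for $u=0$ and $u=\lceil s\rceil$, and for $u=s$ by interpolation. The operator $P(\partial)$ multiplies $b_c$ by $P(\zeta_c)$, and it commutes with taking real parts. This proves the second bound. When $\delta=0$, every $\zeta_c$ lies in $V$, so the sum is an exact solution.

**Step 3: hidden peaks.** For a small constant $c_0>0$, let $\Delta^2=c_0N\min\{\lambda,1/T\}$. For $y\in Q$, define

$$f_y(x)=\frac\Delta N\operatorname{Re}\sum_{c\in\mathcal C}\overline{E_c(y)}\,E_c(x).$$

Then $|f_y|\le\Delta$ and $f_y(y)\ge e^{-4d}\Delta$. By (12), $\|f_y\|_\delta^2\lesssim\Delta^2/(N\lambda)\le c_0$. So $f_y$ lies in the unit ball when $c_0$ is small.

Draw $y$ uniformly from $Q$, which has volume $1/\rho$. The first bound in (12), applied in the variable $y$, gives a constant $C_1$ with

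$$\mathbb E_y\,f_y(x)^2\le C_1\Delta^2/N\qquad\text{for every }x\in\mathcal X.\tag{13}$$

**Step 4: change of measure.** Fix a policy. Let $\mathbb P_f$ be the law of its history under the objective $f$. By the chain rule and (13),

$$\mathbb E_y\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{f_y})=\frac12\,\mathbb E_0\sum_{t=1}^T\mathbb E_yf_y(x_t)^2\le\frac{C_1c_0}2.$$

Pinsker's and Jensen's inequalities bound the average total variation distance by $\frac12\sqrt{C_1c_0}$. Under $\mathbb P_0$ the queries are independent of $y$, so (13) also gives

$$\mathbb E_y\mathbb E_0\sum_tf_y(x_t)\le T\Delta\sqrt{C_1/N}.$$

The sum $\sum_tf_y(x_t)$ takes values in an interval of length $2T\Delta$. Changing the measure from $\mathbb P_0$ to $\mathbb P_{f_y}$ therefore yields

$$\mathbb E_y\mathbb E_{f_y}\mathrm{Reg}(T;\pi,f_y)\ge T\Delta\Big(e^{-4d}-\sqrt{C_1/N}-\sqrt{C_1c_0}\Big).$$

For small $c_0$ and $T\ge T_0$, the bracket is at least $\frac12e^{-4d}$. Finally, $T\Delta=\sqrt{c_0TN\min\{1,T\lambda\}}$, and (11) gives the lower bound on regret. Combining it with Lemma 2 gives $\gamma_T\gtrsim\Gamma(T,\delta)/\log^{d+2}T$. ∎
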